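\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Short proofs for a duopoly model of insurers' data quality\\
under mandatory cyber data sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barreto, Reinert, Wiesinger and Franke model two cyber insurers as Cournot
competitors who buy Gaussian signals of a common claims cost, at a price
logarithmic in the signal's precision. Their main result is that mandatory
sharing leaves at most one insurer investing in a pure equilibrium, although
both may invest when data are private. We give a simpler proof. Under sharing,
an investor must supply at least half of the total precision, the prior
included, and two insurers cannot both do so. The curve that shows this also
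gives both published thresholds for the sharing regime. Throughout the published
free-riding region, we show that the market without sharing has a pure
equilibrium and that both insurers invest in every such equilibrium. We also
prove the published statements about the market without sharing, except for two
clauses that are false when read literally. For these we give counterexamples
and corrected versions.
\end{abstract}

\section{Introduction}\label{intro}

Cyber insurers have little actuarial data, and pooling their records is a
natural remedy. However, accurate records are expensive, and an insurer who must
pass them to a rival may stop paying for them. \citet{barreto} describe the
policy debate on this point and turn it into a two-stage game. Their
Proposition~1 gives the equilibria under mandatory sharing, and their
Proposition~2 treats the market without sharing. Comparing the two, they
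conclude that a mandate can reduce the number of investing insurers from two to
at most one.

The original proofs solve the first-order conditions, test the solutions with
second derivatives, and locate the roots of quadratic equations. They rest on
eight auxiliary results. This prompts our question: \emph{can the same
conclusions be reached without solving the first-order conditions of the
investment game?} They can, because it is enough to know where the marginal
return on investment rises and where it falls. The sharing case then needs no
auxiliary result beyond the payoff formula, and the other case needs one.

We prove the original Proposition~1 in full, adding that an equilibrium always
exists. We prove the comparison for pure Nash equilibria (NE), where the original
checks only local optimality conditions. The original Proposition~2 cannot be
proved exactly as printed. One of its uniqueness claims needs an extra
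hypothesis, and its one-sided profile satisfies the local conditions in only part
of the stated region. We correct these two clauses and prove the rest as stated.

Section~\ref{related} reviews earlier work and Section~\ref{model} derives the
payoffs. Section~\ref{equilibria} states the results, Section~\ref{limits} gives
the counterexamples, and Section~\ref{discussion} concludes. The propositions are
proved in the appendix. No result of the original paper is assumed.

\section{Related work}\label{related}

Information exchange among oligopolists is commonly studied with linear demand
and Gaussian signals. \citet{galor} is a classic example, and \citet{liu} is a
recent one concerned with privacy. Our treatment of the production stage is
standard: linear decision rules go back to \citet{radner}, and their uniqueness
in a duopoly to \citet{basar}.

A second line of work lets firms buy their information. \citet{li} and
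\citet{hauk} study this choice in Cournot markets, and \citet{jansen} combines it
with strategic disclosure. \citet{miwa} finds that mandatory disclosure leads
Cournot duopolists to acquire less precise information.

Two ideas used below have precedents elsewhere. We obtain an equilibrium under
sharing by maximizing a potential \citep{monderer}, a device that \citet{gast}
apply to agents who choose the precision of pooled data. Next, the outcome with a
single investor arises because precisions add while their cost is logarithmic. A
similar combination makes the investor of \citet{veldkamp} specialize in what she
learns about. \citet{amir} give a general account of how nonconcavity produces
asymmetric equilibria in symmetric games.

The closest work is \citet{barreto}, and we know of no other proof of its
results. The model, the thresholds and the economic conclusion are due to those
authors, as is the estimate in Lemma~\ref{shape}(iii).

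\section{Market model}\label{model}

Insurers $i=1,2$ sell quantities $q_i\in\mathbb{R}$ at the price $a-b(q_1+q_2)$,
where $a,b>0$. We write $j$ for the rival of $i$. Every policy has the claims
cost $C\sim\mathcal N(0,\sigma)$, where $\sigma>0$ is a variance. Insurer $i$
observes $Z_i=C+E_i$, where $E_i\sim\mathcal N(0,m_i)$ and $C,E_1,E_2$ are
independent. Spending $h_i\ge0$ buys the noise level $m_i=m_0\alpha^{-h_i}$, where
$m_0>0$ and $\alpha>1$. The insurer \emph{invests} if $h_i>0$. Its profit is
\[
q_i\bigl(a-b(q_1+q_2)-C\bigr)-h_i .
\]
With $\log$ the natural logarithm, put
\[
k=\frac{\sigma\log\alpha}{b},\qquad r=\frac{m_0}{\sigma},\qquad
x_i=\frac{\sigma}{m_i},\qquad \delta_i=\frac{\sigma}{\sigma+m_i}.
\]
Thus $x_i$ is the precision of the signal relative to the prior. As $h_i$ grows
from zero, $x_i$ ranges over $[1/r,\infty)$ and $\delta_i$ ranges over
$[\delta_0,1)$, where $\delta_0=1/(1+r)$.

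\subsection{Game formulation}

First, the insurers simultaneously choose their noise levels, which become
public. Second, each chooses its quantity as an integrable function of its
information $I_i$. Under mandatory sharing $I_i=(Z_1,Z_2)$, and otherwise
$I_i=Z_i$. Let $J_i$ be the expected profit when the second stage is played in
equilibrium. An NE always means a pure equilibrium $(m_1,m_2)$ for the payoffs
$J_1,J_2$.

\subsection{Second stage game}

\begin{lemma}\label{payoffs}
The second stage has a unique equilibrium, up to null sets, and
\begin{align}
J_i&=\frac{a^2+\sigma}{9b}-\frac{\sigma}{9b(1+x_1+x_2)}-h_i
&&\text{with sharing,}\label{Js}\\
J_i&=\frac{a^2}{9b}+\frac{\sigma}{b}\,V(\delta_i,\delta_j)-h_i
&&\text{without sharing,}\label{Jn}
\end{align}
where $V(s,t)=s(2-t)^2/(4-st)^2$.
\end{lemma}

\begin{proof}
Expected profit given $I_i$ is a concave quadratic in $q_i$. It is maximized when
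\begin{equation}\label{reply}
2bq_i=a-\E[C+bq_j\mid I_i],
\end{equation}
and then equals $bq_i^2-h_i$. If two solutions of \eqref{reply} differ by
$(d_1,d_2)$, then $\E|d_i|\le\frac12\E|d_j|$ for both $i$, so they coincide. It
remains to exhibit a solution and compute $J_i=b\,\E q_i^2-h_i$.

With sharing, take $q_1=q_2=(a-\hat C)/(3b)$, where $\hat C=\E[C\mid Z_1,Z_2]$.
Gaussian precisions add, so the posterior variance is $\sigma/(1+x_1+x_2)$. Hence
$\E\hat C^2=\sigma-\sigma/(1+x_1+x_2)$, which gives \eqref{Js}.

Without sharing, $\E[C\mid Z_i]=\E[Z_j\mid Z_i]=\delta_iZ_i$. So
$bq_i=a/3-\beta_iZ_i$ solves \eqref{reply} when $2\beta_i=\delta_i(1-\beta_j)$,
that is, when $\beta_i=\delta_i(2-\delta_j)/(4-\delta_i\delta_j)$. Since
$\E Z_i^2=\sigma/\delta_i$, this gives \eqref{Jn}.
\end{proof}

\subsection{First stage game}

We differentiate with respect to money spent. Since $dx_i/dh_i=x_i\log\alpha$ and
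$d\delta_i/dh_i=\delta_i(1-\delta_i)\log\alpha$, the marginal profits with and
without sharing are, respectively,
\begin{align}
\frac{\partial J_i}{\partial h_i}&=kS(x_i,x_j)-1,
& S(x,y)&=\frac{x}{9(1+x+y)^2},\label{S}\\
\frac{\partial J_i}{\partial h_i}&=kR(\delta_i,\delta_j)-1,
& R(s,t)&=s(1-s)\,\partial_sV(s,t),\label{R}
\end{align}
where, for $s,t\in[0,1]$,
\begin{equation}\label{slope}
\partial_sV(s,t)=(2-t)^2\,\frac{4+st}{(4-st)^3}\ \ge\ \frac1{16}.
\end{equation}
We call $kS$ and $kR$ the \emph{return} on investment.

A profile is \emph{feasible} if each insurer meets the necessary conditions for a
local maximum: a non-investor has return at most $1$, and an investor has return
equal to $1$, with a nonpositive derivative in its own investment. This is the
notion of a ``feasible NE'' in \citet{barreto}, written in the variable $h_i$.
Every NE is feasible, but the converse can fail.

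\section{Analysis of the equilibria}\label{equilibria}

Each hypothesis is given first in the original parameters and then in terms of
$k$ and $r$. To pass from one form to the other, substitute $m_0\log\alpha/b=kr$
and $m_0/\sigma=r$.

\subsection{Market with information sharing}

\begin{proposition}\label{sharing}
Suppose that sharing is mandatory.
\begin{itemize}
\item[(a)] An NE exists. In every feasible profile, and hence in every NE, at
most one insurer invests. An NE with an investor and an NE without one can
coexist only if the investor is indifferent between them.

\item[(b)] Suppose that $m_0\le 36b/\log\alpha$, or that
\[
m_0>\frac{36b}{\log\alpha}\quad\text{and}\quad
\sigma\le\tilde\sigma=\frac{36bm_0}{m_0\log\alpha-36b};
\]
equivalently, $kr\le36(1+r)$. Then $(m_0,m_0)$ is the unique NE.

\item[(c)] Suppose that
\[
m_0>\frac{36b}{\log\alpha}\quad\text{and}\quad
\sigma\ge\hat\sigma=\frac{m_0}{\sqrt{m_0\log\alpha/(9b)}-2};
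\]
equivalently, $kr\ge9(2+r)^2$. Then exactly one insurer invests in every NE.
\end{itemize}
\end{proposition}

The case of indifference in (a) is also set aside in the appendix of the original
paper. At $m_0=36b/\log\alpha$ the threshold $\hat\sigma$ is infinite, so the
strict inequality in (c) loses nothing.

\subsection{Market without information sharing}

\begin{proposition}\label{private}
Suppose that the insurers do not share.
\begin{itemize}
\item[(a)] If $m_0\le27b/(5\log\alpha)$, that is, $kr\le27/5$, then $(m_0,m_0)$
is the unique NE and the only feasible profile.

\item[(b)] Suppose that
\[
m_0>\frac{27b}{5\log\alpha}\quad\text{and}\quad
\sigma\le\acute\sigma=\frac{2m_0}{\sqrt{5m_0\log\alpha/(3b)}-3};
\]
equivalently, $\frac{27}5<kr\le\frac35(3+2r)^2$. Then $(m_0,m_0)$ is feasible. If
also $m_0\le3\sigma$, it is the unique NE and the only feasible profile.

\item[(c)] Suppose that
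\[
m_0>\frac{9b}{\log\alpha}\quad\text{and}\quad
\sigma\ge\breve\sigma=\frac{2m_0}{\sqrt{m_0\log\alpha/b}-3};
\]
equivalently, $kr\ge(3+2r)^2$. Then some $(m,m)$ with $m<m_0$ is feasible.
Moreover, a best reply $\hat m$ to $m_0$ exists, and every such reply has
$\hat m<m_0$.
\end{itemize}
\end{proposition}

The original statement omits the condition $m_0\le3\sigma$ in (b), and in (c) it
also calls $(\hat m,m_0)$ feasible. Section~\ref{limits} shows that neither claim
holds in general.

\subsection{Comparison of the two markets}

\begin{proposition}\label{comparison}
Suppose that $m_0>36b/\log\alpha$ and $\sigma\ge\hat\sigma$. With sharing, an NE
exists and exactly one insurer invests in every NE. Without sharing, a symmetric
NE exists and both insurers invest in every NE.
\end{proposition}

\section{Why two clauses need correction}\label{limits}

This section concerns the market without sharing. Any pair $k,r>0$ is realized by
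$b=1$, $\alpha=e$, $\sigma=k$ and $m_0=kr$.

A feasible profile with exactly one investor exists whenever
\begin{equation}\label{test}
R(s,\delta_0)>1/k>R(\delta_0,s)\quad\text{for some }s\in(\delta_0,1).
\end{equation}
Indeed, $R(1,\delta_0)=0$, so $kR(\cdot,\delta_0)=1$ has a largest root $s'$ in
$(s,1)$, and the derivative there is nonpositive. The non-investor's condition
$kR(\delta_0,s')\le1$ follows from Lemma~\ref{shape}(i).

\paragraph{The uniqueness clause.}
The pair $(k,r)=(18,4)$ lies in the region of Proposition~\ref{private}(b), apart
from the added condition $r\le3$. Here \eqref{test} holds, since
\[
R(\tfrac12,\tfrac15)>0.0559>\tfrac1{18}>0.025>R(\tfrac15,\tfrac12).
\]
So $(m_0,m_0)$ is not the only feasible profile, and the constant $3$ cannot be
replaced by $4$.

Reading ``feasible NE'' as ``NE'' does not rescue the clause. The pair
$(k,r)=(200,99)$ also satisfies the original hypothesis. Moving from $m_0$ to
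$m_i=\sigma$ raises $\delta_i$ from $0.01$ to $0.5$. By \eqref{Jn} and
\eqref{slope}, this raises $J_i\log\alpha$ by at least
$200\cdot0.49/16-\log99>0$. So $(m_0,m_0)$ is not an NE at all.

\paragraph{The one-sided profile.}
The pair $(k,r)=(81,1)$ lies in the region of Proposition~\ref{private}(c). By
\eqref{slope}, a non-investor has return $81R(\frac12,t)\ge81/64>1$ for every
$t$. So no profile $(\hat m,m_0)$ is feasible.

The original proposition may instead be read as saying only that such a profile
\emph{can} be feasible in this region. That is true: the pair
$(k,r)=(24,\frac32)$ lies in the region and satisfies \eqref{test}, since
\[
R(\tfrac35,\tfrac25)>0.049>\tfrac1{24}>0.038>R(\tfrac25,\tfrac35).
\]

\section{Discussion and conclusions}\label{discussion}

The corrections leave the policy conclusion of \citet{barreto} intact, and
Proposition~\ref{comparison} makes it independent of which pure equilibrium is
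played. The proof also explains the conclusion. Under sharing, the return on
investment keeps rising until an insurer's own precision equals that of the prior
and the rival together. An insurer who invests will not stop before that point,
and only one insurer can reach it.

This argument does not depend on the number of firms. With $n$ insurers sharing,
each sells $(a-\hat C)/((n+1)b)$, where $\hat C=\E[C\mid Z_1,\dots,Z_n]$. The
return is then $kx_i/\bigl((n+1)^2(1+\sum_lx_l)^2\bigr)$. An investor needs
$x_i\ge1+\sum_{l\ne i}x_l$, so there is again at most one.

The argument does use Gaussian signals and the logarithmic cost. We have not
treated mixed strategies, or the original paper's approximate discussion of
heavy-tailed claims.

\appendix
\section{Additional results and proofs}

\subsection{Market with information sharing}

\begin{proof}[Proof of Proposition~\ref{sharing}]
By \eqref{S}, $\partial_xS(x,y)$ has the sign of $1+y-x$. So $S(\cdot,y)$ rises
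until $x=1+y$, where it equals $1/(36(1+y))$, and falls afterwards.

(a) In a feasible profile an investor must therefore have $x_i\ge1+x_j$. This
cannot hold for both insurers.

By \eqref{Js}, $J_1-h_2=J_2-h_1$. This common function is a bounded continuous
function minus $h_1+h_2$, so it has a maximizer on $[0,\infty)^2$. Neither
insurer gains by deviating from a maximizer, so it is an NE.

If $(m,m_0)$ and $(m_0,m_0)$ are both NE, then $m$ and $m_0$ are both best
replies to $m_0$, and so they earn the same profit.

(b) Since $x_j\ge1/r$, the return is at most $kr/(36(1+r))\le1$, and it equals
$1$ for at most one $x_i$. So $J_i$ is strictly decreasing in $h_i$, whatever the
rival does.

(c) At $(m_0,m_0)$ the return is $kr/(9(2+r)^2)\ge1$, and it is still rising
because $x_i<1+x_j$. A small investment therefore pays, and $(m_0,m_0)$ is not an
NE. Now apply (a).
\end{proof}

\subsection{Market without information sharing}

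\begin{lemma}\label{shape}
For $0<s<1$ and $0\le t<1$:
\begin{itemize}
\item[(i)] $R(s,t)$ is nonincreasing in $t$;
\item[(ii)] $\partial_sR(s,t)<0$ if $s\ge\max\{t,3/5\}$;
\item[(iii)] $\dfrac{r}{(3+2r)^2}<R(\delta_0,\delta_0)
<\dfrac53\cdot\dfrac{r}{(3+2r)^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
On $[0,1]$, the logarithmic derivative of $(4+z)/(4-z)^3$ is
$\frac1{4+z}+\frac3{4-z}\le\frac4{4-z}$. Hence
\[
\partial_t\log R\le-\frac{2}{2-t}+\frac{4}{4-t}\le0,
\]
which is (i). In the same way, for $t\le s$,
\[
\partial_s\log R\le-\frac{2s-1}{s(1-s)}+\frac{4s}{4-s^2}.
\]
This is negative for $s\ge3/5$, because then
$(2s-1)(4-s^2)>\frac35>\frac{16}{27}\ge4s^2(1-s)$. Finally,
\begin{equation}\label{diagonal}
R(s,s)=\frac{s(1-s)}{(2+s)^2}\cdot\frac{4+s^2}{4-s^2}.
\end{equation}
At $s=\delta_0$ the first factor is $r/(3+2r)^2$, and the second lies strictly
between $1$ and $5/3$.
\end{proof}

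\begin{proof}[Proof of Proposition~\ref{private}]
We refer to the parts of Lemma~\ref{shape} by their numbers.

(a) and (b). In both parts $kr\le\frac35(3+2r)^2$, so $kR(\delta_0,\delta_0)<1$
by (iii). Thus $(m_0,m_0)$ is feasible. For the remaining claims it suffices to
show that $kR(s,\delta_0)<1$ for all $s\in[\delta_0,1)$. By (i), the return is
then below $1$ at every profile, so not investing is strictly dominant and no
other choice is feasible.
\begin{itemize}
\item If $r\le2/3$, then $\delta_0\ge3/5$, and (ii) gives
$kR(s,\delta_0)\le kR(\delta_0,\delta_0)<1$.

\item If $r>2/3$ in (a), then $k<9$, while (i) gives
$R(s,\delta_0)\le R(s,0)=s(1-s)/4\le1/16$.

\item If $2/3<r\le3$ in (b), then $k\le\frac35(9/r+12+4r)<17$, because this
convex function takes the values $16.9$ and $16.2$ at the endpoints. Also
$\delta_0\ge1/4$, and $(16-s)^2=(16(1-s)+15s)^2\ge960s(1-s)$. So (i) gives
\[
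R(s,\delta_0)\le R(s,\tfrac14)
=\frac{49s(1-s)}{(16-s)^2}\cdot\frac{16+s}{16-s}
\le\frac{49}{960}\cdot\frac{17}{15}<\frac1{17}.
\]
\end{itemize}

(c) Best replies exist because $J_i$ is a bounded continuous function minus
$h_i$. By (iii), $kR(\delta_0,\delta_0)>1$, so $m_0$ is not a best reply to $m_0$.

Next, $k\ge(3+2r)^2/r\ge24$, and \eqref{diagonal} gives
$R(\frac35,\frac35)=\frac6{169}\cdot\frac{109}{91}>\frac1{24}$. Thus $kR(s,s)$
exceeds $1$ at $s=\max\{\delta_0,3/5\}$. It vanishes at $s=1$, so it equals $1$
at some $\delta$ strictly between these points. By (ii),
$\partial_sR(\delta,\delta)<0$. Hence the profile $\delta_1=\delta_2=\delta$ is
feasible.
\end{proof}

\subsection{Comparison of the two markets}

\begin{proof}[Proof of Proposition~\ref{comparison}]
The claim with sharing is Proposition~\ref{sharing}(a) and (c). Consider the
market without sharing, and recall that $kr\ge9(2+r)^2$.

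Let a non-investor switch to $m_0/3$. This raises $\delta_i$ by
\[
\frac3{3+r}-\frac1{1+r}=\frac{2r}{(1+r)(3+r)}>\frac{2r}{(2+r)^2}\ge\frac{18}{k}.
\]
By \eqref{Jn} and \eqref{slope}, $J_i\log\alpha$ rises by at least
$18/16-\log3>0$, whatever the rival does. So $m_0$ is never a best reply, and
both insurers invest in every NE.

For existence, note that $9(2+r)^2>(3+2r)^2$, and let the rival play the value
$\delta$ found in the proof of Proposition~\ref{private}(c). The function
$R(\cdot,\delta)$ is log-concave, since
\[
\partial_s^2\log R(s,t)\le-\frac1{s^2}+\frac{3t^2}{(4-st)^2}<-1+\frac13 .
\]
As $kR(\delta,\delta)=1$ and $\partial_sR(\delta,\delta)<0$, the set
$\{s\in[\delta_0,1):kR(s,\delta)\ge1\}$ is an interval with right endpoint
$\delta$. Profit rises on this interval and falls outside it, so it is maximized
at $\delta_0$ or at $\delta$. We have just excluded $\delta_0$. Hence
$\delta_1=\delta_2=\delta$ is an NE.
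\end{proof}

\end{document}
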